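\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\ccc}{\mathbf{c}_{\mathcal{F}}}
\newcommand{\kkk}{\mathbf{k}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\PP}{\mathbf{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Exp}{Exp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Leading strategies by maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk proved that a reproducing kernel Hilbert space of prediction strategies
  has a ``leading strategy'':
  up to $O(\sqrt N)$, the excess loss of each competitor over $N$ rounds
  equals its divergence from the leader.
  We give a short self-contained proof of this theorem for Bregman divergences.
  Each prediction maximizes an explicit function,
  and the first-order condition at the maximum replaces
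  the root search or fixed-point theorem of earlier proofs.
  The resulting bound is at most half the original one,
  so the versions for quadratic loss and for scoring rules
  no longer need a second algorithm.
  The same argument works for observations in a Hilbert space.
  We also find the exact regularity condition
  that the original statement requires.
\end{abstract}

\section{Introduction}

Consider a class of prediction strategies against which we want to compete.
A regret bound says that none of them does much better than we do.
Vovk \cite{leading} discovered that one can often say how much worse each of them does:
its excess loss is nearly the cumulative divergence between its predictions and ours,
whatever the observations.
He called a strategy with this property leading.
His main theorem (\cite{leading}, Theorem 1) provides such a strategy
when the loss is a Bregman divergence
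and the class is given by a reproducing kernel Hilbert space (RKHS).

We first display our strategy for quadratic loss,
where it has a closed form (\S\ref{sec:quadratic}).
The main theorem is stated in \S\ref{sec:bregman},
along with its exact range of validity
and an extension to vector observations that was asked for in \cite{leading}.
Scoring rules are treated in \S\ref{sec:scoring}.
Earlier proofs, and what we borrow from them, are discussed in \S\ref{sec:earlier}.
All proofs are in \S\ref{sec:proofs};
that of the main theorem comes first, takes half a page, and uses no lemmas.
Open questions are left to \S\ref{sec:conclusion}.

The known constructions use defensive forecasting.
On each round this method needs a prediction $\mu$
such that $h(\mu)(y-\mu)\le0$ for every possible observation $y$,
and it obtains one from an existence result
valid for all continuous vector fields $h$.
Our simplification comes from noticing that for leading strategies $h$ is a gradient.
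If the convex function $\Psi$ generates the divergence,
it is enough to maximize
\[
  a\Psi(\mu)+b\mu-(\text{a fixed quadratic penalty}),
\]
where $a$ and $b$ are weighted sums of the past errors.

\section{Quadratic loss}
\label{sec:quadratic}

We keep the setting and notation of \cite{leading}.
Round $n=1,2,\dots$ of the game consists of three moves:
\begin{quote}
  Reality reveals side information $x_n\in\mathbf{X}$;\\
  Predictor chooses a prediction $\mu_n\in\PP$;\\
  Reality reveals the observation $y_n\in\YY$.
\end{quote}
Predictor thus acts in the \emph{situation}
$s_n:=(x_1,y_1,\dots,x_{n-1},y_{n-1},x_n)$.
The set of all situations is $\mathbf{S}$,
a \emph{prediction strategy} is a map $F:\mathbf{S}\to\PP$,
and we write
\[
  \phi_n:=F(s_n),\qquad r_n:=y_n-\mu_n.
\]

Throughout, $\FFF$ is a Hilbert space of real functions on $\mathbf{S}$
whose \emph{embedding constant}
\[
  \ccc:=\sup\{|f(s)| : s\in\mathbf{S},\ \|f\|_\FFF\le1\}
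\]
is finite.
By the Riesz representation theorem, each situation $s$ has a representer $\kkk_s\in\FFF$,
with $f(s)=\langle f,\kkk_s\rangle_\FFF$ for all $f\in\FFF$
and $\|\kkk_s\|_\FFF\le\ccc$.

Let $\YY=[-Y,Y]$, where $Y>0$, and $\PP=\R$.
Predictor starts from $w_0:=0\in\FFF$ and $\beta_0:=\ccc^2+1$.
If $\beta_{n-1}>0$, he predicts $w_{n-1}(s_n)/\beta_{n-1}$ clipped to $[-Y,Y]$.
Otherwise he predicts $Y$ or $-Y$ according as $w_{n-1}(s_n)\ge0$ or not.
He then sets
\[
  w_n:=w_{n-1}+r_n\kkk_{s_n},\qquad
  \beta_n:=\beta_{n-1}-r_n\mu_n/Y^2.
\]

\begin{proposition}\label{prop:quadratic}
  For all $F\in\FFF$ and all $N$, these predictions satisfy
  \begin{multline*}
    \left|\sum_{n=1}^N
      \bigl((y_n-\mu_n)^2+(\mu_n-\phi_n)^2-(y_n-\phi_n)^2\bigr)\right|\\
    \le 2Y\sqrt{\ccc^2+1}\,\sqrt{\|F\|_\FFF^2+Y^2}\,\sqrt N.
  \end{multline*}
\end{proposition}

This implies Proposition 2 of \cite{leading},
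which has $\|F\|_\FFF+Y$ in place of the middle square root.

\section{Bregman divergences}
\label{sec:bregman}

Now let $\YY=\PP\subseteq\R$.
For functions $\Psi,\Psi':\YY\to\R$ put
\[
  d(y,z):=\Psi(y)-\Psi(z)-\Psi'(z)(y-z).
\]
The case of interest is a strictly convex $\Psi$ with derivative $\Psi'$,
but, like \cite{leading}, we do not assume this.
The quantity that a leading strategy keeps small is the \emph{defect}
\begin{align}
  \Delta_N(F)
  &:=\sum_{n=1}^N\bigl(d(y_n,\mu_n)+d(\mu_n,\phi_n)-d(y_n,\phi_n)\bigr)\notag\\
  &\phantom{:}=\sum_{n=1}^N\bigl(\Psi'(\phi_n)-\Psi'(\mu_n)\bigr)r_n.
  \label{eq:defect}
\end{align}
The second line (the law of cosines) follows on substituting the definition of $d$.
We write $\|\cdot\|_\infty$ for the supremum norm and $\Psi'(F)$ for $\Psi'\circ F$.
Functions outside $\FFF$ are assigned infinite $\FFF$-norm.

Vovk's theorem asserts that, for bounded $\YY$, Predictor can ensure
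\begin{equation}\label{eq:original}
  |\Delta_N(F)|\le
  \diam(\YY)\sqrt{\ccc^2+1}\,
  \bigl(\|\Psi'(F)\|_\FFF+\|\Psi'\|_\infty\bigr)\sqrt N
\end{equation}
for all $F$ and $N$.
The algorithm used to prove it predicts in the closed convex hull of $\YY$
and needs continuity in the prediction.
That proof therefore applies when $\YY$ is a compact interval and $\Psi'$ is continuous.
In this setting we obtain a smaller bound.

\begin{theorem}\label{thm:main}
  If $\YY=\PP$ is a compact interval and $\Psi'$ is continuous,
  Predictor can ensure, simultaneously for all prediction strategies $F$ and all $N$,
  \begin{equation}\label{eq:main}
    |\Delta_N(F)|\le
    \frac{\diam(\YY)}{2}\sqrt{\ccc^2+1}\,
    \sqrt{\|\Psi'(F)\|_\FFF^2+\|\Psi'\|_\infty^2}\,\sqrt N.
  \end{equation}
\end{theorem}

\subsection*{Arbitrary bounded observation spaces}

The statement in \cite{leading} mentions neither intervals nor continuity,
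and read literally it is false.
So that nothing is lost by our hypotheses,
we prove it for every pair $(\YY,\Psi')$ for which it is true.
For unbounded $\Psi'$ it is vacuous.

\begin{proposition}\label{prop:exact}
  Let $\YY=\PP\subseteq\R$ be non-empty and bounded, and let $\Psi'$ be bounded.
  If
  \begin{equation}\label{eq:condition}
    \inf_{\mu\in\YY}\,\sup_{y\in\YY}\,(a\Psi'(\mu)+b)(y-\mu)\le0
    \qquad\text{for all }a,b\in\R,
  \end{equation}
  then for every $\FFF$ Predictor can ensure \eqref{eq:original} for all $F$ and $N$.
  Otherwise, there are constant strategies $F_1,F_2$ and $\gamma>0$
  such that Reality can force $\max_i|\Delta_N(F_i)|\ge\gamma N$ for all $N$;
  so \eqref{eq:original} is unattainable when $\FFF$ is the space of constants.
\end{proposition}

Condition \eqref{eq:condition} holds whenever $\Psi'(\YY)$ is an interval or a point.
Indeed, either $a\Psi'+b$ has a zero, which serves as $\mu$,
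or it has constant sign, and we let $\mu$ approach $\sup\YY$ or $\inf\YY$.
The condition fails for $\Psi(y)=y^2$, $\Psi'(y)=2y$ on $\{0,1\}$ (take $a=-1$, $b=1$).
It also fails for $\Psi(y)=y^2+|y|$ on $[-1,1]$,
with $\Psi'$ its derivative away from $0$ and $\Psi'(0)=1$ (take $a=-1$, $b=0$).

\subsection*{Vector observations}

Let $\YY$ now lie in a real Hilbert space $H$.
The function $\Psi'$ and the elements of $\FFF$ take values in $H$,
and in the definitions above
products of vectors are read as inner products and absolute values as norms.

\begin{theorem}\label{thm:hilbert}
  Let $\YY=\PP$ be a non-empty closed convex subset of a closed ball of radius $R$ in $H$,
  and let $\Psi$ be differentiable on $\YY$ with bounded gradient $\Psi'$.
  For every $R'>R$, Predictor can ensure \eqref{eq:main} for all $F$ and $N$,
  with $R'$ in place of $\diam(\YY)/2$.
  If $\YY$ is compact, $R'=R$ is allowed.
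\end{theorem}

\section{Scoring rules}
\label{sec:scoring}

Let $\YY=\{0,1\}$ and $\PP\subseteq[0,1]$.
A loss function $\lambda:\YY\times\PP\to\R$
has \emph{exposure} $\Exp(\mu):=\lambda(1,\mu)-\lambda(0,\mu)$,
and we set $\lambda(p,\mu):=\lambda(0,\mu)+p\Exp(\mu)$ for $p\in[0,1]$.
The divergence attached to a strictly proper scoring rule is
$d_\lambda(\mu,\phi):=\lambda(\mu,\phi)-\lambda(\mu,\mu)$,
and the defect becomes
\[
  \Delta^\lambda_N(F):=\sum_{n=1}^N
  \bigl(\lambda(y_n,\mu_n)+d_\lambda(\mu_n,\phi_n)-\lambda(y_n,\phi_n)\bigr).
\]
Since $\lambda(y,z)-\lambda(\mu,z)=(y-\mu)\Exp(z)$,
this equals \eqref{eq:defect} with $\Psi':=-\Exp$.

\begin{proposition}\label{prop:scoring}
  If $\PP=[0,1]$ and $\Exp$ is continuous, Predictor can ensure, for all $F$ and $N$,
  \[
    |\Delta^\lambda_N(F)|\le
    \tfrac12\sqrt{\ccc^2+1}\,\sqrt{\|\Exp(F)\|_\FFF^2+\|\Exp\|_\infty^2}\,\sqrt N.
  \]
  If $\PP=(0,1)$ and $\lambda(y,\mu)=-y\ln\mu-(1-y)\ln(1-\mu)$, he can ensure
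  \[
    |\Delta^\lambda_N(F)|\le
    \tfrac12\sqrt{\ccc^2+1.8}\,
    \sqrt{\bigl\|\ln\tfrac{F}{1-F}\bigr\|_\FFF^2+1}\,\sqrt N.
  \]
\end{proposition}

These bounds imply those of Theorems 2 and 3 in \cite{leading}.
The former is stated there for all $\PP\subseteq[0,1]$ and without continuity,
but again some restrictions are needed.
If $\PP=[\epsilon,1-\epsilon]$ and Reality always plays $1$,
the defects of two constants $z_1,z_2$ differ by at least
$\epsilon N|\Exp(z_1)-\Exp(z_2)|$.
If $\PP=[0,1]$, $\lambda(y,\mu)=(y-\mu)^2+|y-\mathbf{1}_{\mu\ge1/2}|$,
and Reality plays $y_n=\mathbf{1}_{\mu_n<1/2}$,
the defects of the constants $0$ and $1$ add up to at least $N$.

\section{Comparison with earlier proofs}
\label{sec:earlier}

The proof in \cite{leading} splits \eqref{eq:defect} into a calibration sum
and a resolution sum, and merges two feature mappings so as to control both.
It then quotes Theorems 3 and 4 of \cite{linear} on the K29 algorithm of \cite{defensive}.
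Those rest on a law of large numbers in a tensor product of Hilbert spaces
and on the Schauder--Tikhonov theorem.
This route loses a factor of $2$,
and so quadratic loss and scoring rules are handled separately,
by results on the K29$^*$ algorithm \cite{calibration,convex,regression}.

The simplest earlier route known to us goes through the exposition
by Perdomo and Recht \cite{perdomo}.
They do not state Vovk's theorem,
but their analysis of K29, adapted to his feature mapping, gives \eqref{eq:original}.
On an interval the fixed-point theorem reduces to a search with three cases:
test one endpoint, test the other, and otherwise find a root by the intermediate value theorem.
For quadratic loss, Noarov and Roth \cite{noarov} bound the same two sums,
under the names self-orthogonality and multiaccuracy,
for any class with a suitable on-line learner.
They combine that learner with two scalar gradient-descent routines
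and a three-case root rule, which has a closed form because their function is affine.
In higher dimensions, general-purpose methods use Brouwer's theorem \cite{foster}
or randomized predictions \cite{farina}.

Much of our argument is inherited.
The use of \eqref{eq:defect}, and the two sums that we track, are Vovk's.
Bounding a sum through the increments of its squared norm goes back at least to
Blackwell \cite{blackwell}, and \eqref{eq:condition} is a form of his half-space condition.
Our penalty is the integral of the correction term of K29$^*$ \cite{calibration},
with the diagonal of the kernel replaced by a constant.
For log loss we do not make that replacement,
and the argument is in essence that of \cite{convex,leading}.
It is also classical that a variational inequality for a gradient
can be solved by optimization \cite{kinderlehrer}.

Our strategy is thus still a defensive one.
What we add is the use of this last fact,
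which turns the existence step into one line with no cases,
and the constant penalty, which recovers the factor of $2$ by completing a square.
On an interval the saving over \cite{perdomo} is one elementary subroutine,
and the need for a second algorithm to reach the better constant.
In higher dimensions the fixed-point theorem disappears,
and with it the need for compactness.

\section{Proofs}
\label{sec:proofs}

We abbreviate $C:=\ccc^2+1$.
Both sides of \eqref{eq:original} and \eqref{eq:main} are homogeneous in $\Psi'$,
and the defect vanishes if $\Psi'=0$.
In proving these bounds we may therefore assume $\|\Psi'\|_\infty=1$.

\subsection*{Proof of Theorem \ref{thm:main}}

Let $\YY=[m-R,m+R]$.
As \eqref{eq:defect} involves only $\Psi'$, we may take $\Psi$ to be a primitive of $\Psi'$.
Starting from $a_0:=0\in\R$ and $w_0:=0\in\FFF$,
Predictor chooses as $\mu_n$ a maximizer over $\YY$ of
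\begin{equation}\label{eq:objective}
  U_n(\mu):=a_{n-1}\Psi(\mu)+w_{n-1}(s_n)\mu-\tfrac{C}{2}(\mu-m)^2
\end{equation}
and then sets
\begin{equation}\label{eq:update}
  a_n:=a_{n-1}+r_n\Psi'(\mu_n),\qquad
  w_n:=w_{n-1}+r_n\kkk_{s_n}.
\end{equation}
Moving from $\mu_n$ towards $y_n$ cannot increase $U_n$, so $U_n'(\mu_n)r_n\le0$.
Hence $V_n:=a_n^2+\|w_n\|_\FFF^2$ satisfies
\begin{align}
  V_n-V_{n-1}
  &=2\bigl(a_{n-1}\Psi'(\mu_n)+w_{n-1}(s_n)\bigr)r_n
    +\bigl(\Psi'(\mu_n)^2+\|\kkk_{s_n}\|_\FFF^2\bigr)r_n^2
    \label{eq:expand}\\
  &\le 2C(\mu_n-m)r_n+Cr_n^2\notag\\
  &=C\bigl((y_n-m)^2-(\mu_n-m)^2\bigr),
    \label{eq:square}
\end{align}
and so $V_N\le CR^2N$.
If $f:=\Psi'(F)\in\FFF$, then by \eqref{eq:defect} and the Cauchy--Schwarz inequality
\[
  |\Delta_N(F)|
  =\bigl|\langle f,w_N\rangle_\FFF-a_N\bigr|
  \le\sqrt{\|f\|_\FFF^2+1}\,\sqrt{V_N}
  \le R\sqrt{C}\sqrt{\|f\|_\FFF^2+1}\,\sqrt N.
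\]
This is \eqref{eq:main}.\qed

\subsection*{Proof of Proposition \ref{prop:quadratic}}

In the preceding proof take $\Psi(\mu):=\mu^2/(2Y)$, $m=0$, $R=Y$,
and put $\beta_n:=C-a_n/Y$.
Then $U_n(\mu)=w_{n-1}(s_n)\mu-\beta_{n-1}\mu^2/2$,
which is maximized over $[-Y,Y]$ by the rule of \S\ref{sec:quadratic}.
The sum to be bounded equals
$2\sum_{n=1}^N(\phi_n-\mu_n)r_n=2(\langle F,w_N\rangle_\FFF-Ya_N)$,
whether or not $F$ stays in $[-Y,Y]$.
Apply Cauchy--Schwarz and $V_N\le CY^2N$.\qed

\subsection*{Proof of Proposition \ref{prop:exact}}

Suppose \eqref{eq:condition} holds, and let $D:=\diam(\YY)$.
We keep the updates \eqref{eq:update}, and with them the identity \eqref{eq:expand}.
By the last step of the proof of Theorem \ref{thm:main},
it suffices to achieve $V_N\le CD^2N$.
The second term of \eqref{eq:expand} is at most $CD^2$.
If $\YY$ is finite, the infimum in \eqref{eq:condition} is attained,
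and Predictor can make the first term non-positive.
If $\YY$ is infinite, he picks $\mu_1$ strictly between $\inf\YY$ and $\sup\YY$,
so that $V_1\le CD^2-\eta$ for some $\eta>0$ not depending on $y_1$.
On each round $n\ge2$ he uses \eqref{eq:condition}
to make the first term at most $2^{1-n}\eta$.
These excesses add up to at most $\eta$.

Suppose \eqref{eq:condition} fails at $(a,b)$.
For some $\delta>0$, Reality can answer every $\mu_n$
so that $(a\Psi'(\mu_n)+b)r_n\ge\delta$.
Constant functions satisfy \eqref{eq:condition},
so there are $z_1,z_2\in\YY$ with $\Psi'(z_1)\ne\Psi'(z_2)$.
Solve $\alpha_1+\alpha_2=-a$ and $\alpha_1\Psi'(z_1)+\alpha_2\Psi'(z_2)=b$.
For $F_i\equiv z_i$, \eqref{eq:defect} gives
\[
  \alpha_1\Delta_N(F_1)+\alpha_2\Delta_N(F_2)
  =\sum_{n=1}^N(a\Psi'(\mu_n)+b)r_n\ge\delta N,
\]
and we take $\gamma:=\delta/(|\alpha_1|+|\alpha_2|)$.\qed

\subsection*{Proof of Theorem \ref{thm:hilbert}}

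Let $m$ be the centre of the ball.
In \eqref{eq:update}, read $r_n\kkk_{s_n}$ as the element of $\FFF$
representing the functional $f\mapsto\langle f(s_n),r_n\rangle_H$.
Its norm is at most $\ccc\|r_n\|_H$,
so the second-order term in the expansion \eqref{eq:expand} is at most $C\|r_n\|_H^2$.
By the mean value theorem on segments, $\Psi$ is Lipschitz,
and so $U_n$ is continuous and bounded on $\YY$.
For compact $\YY$ it has a maximizer,
and the proof of Theorem \ref{thm:main} applies unchanged.

In general we use Ekeland's principle \cite{ekeland}:
if $U$ is continuous and bounded above on a non-empty complete metric space $(M,\rho)$
and $\epsilon>0$, then some $\mu\in M$ satisfies
$U(z)\le U(\mu)+\epsilon\rho(z,\mu)$ for all $z\in M$.
Let $\mu_n$ be such a point for $U_n$ on $\YY$.
Taking $z=\mu_n+tr_n$ and $t\downarrow0$ gives
$\langle U_n'(\mu_n),r_n\rangle_H\le\epsilon\|r_n\|_H\le2R\epsilon$.
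Hence $V_n-V_{n-1}\le CR^2+4R\epsilon$,
which is at most $C(R')^2$ for small $\epsilon$.
Cauchy--Schwarz finishes the proof as before.\qed

\subsection*{Proof of Proposition \ref{prop:scoring}}

The first bound is Theorem \ref{thm:main} on $[0,1]$ with $\Psi'=-\Exp$.

For log loss, $\Psi'(\mu)=\ln\frac{\mu}{1-\mu}$, which we do not normalize.
Put $q(\mu):=\ccc^2+\Psi'(\mu)^2$
and replace the penalty in \eqref{eq:objective} by $\int_{1/2}^\mu q(t)(t-\frac12)\,dt$.
Then $U_n'$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$,
so $U_n$ attains its maximum in $(0,1)$.
The computation \eqref{eq:expand}--\eqref{eq:square},
with $m=\frac12$ and with $q(\mu_n)$ for $C$, gives
\[
  V_n-V_{n-1}\le q(\mu_n)\mu_n(1-\mu_n)
  \le\frac{\ccc^2}{4}+\frac{u^2}{\cosh^2u},
  \qquad u:=\frac{\Psi'(\mu_n)}{2}.
\]
Let $v:=u^2$.
The Taylor series of $\cosh^2$, the inequality $v(v-\frac32)^2\ge0$,
and $1+\frac7{15}v^2\ge1+\frac49v^2\ge\frac43v$ yield in turn
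\[
  \cosh^2u\ge1+v+\tfrac13v^2+\tfrac2{45}v^3
  \ge1+\tfrac9{10}v+\tfrac7{15}v^2
  \ge\tfrac{67}{30}v.
\]
As $\frac{30}{67}<0.45$, we get $V_N\le(\ccc^2+1.8)N/4$,
and Cauchy--Schwarz gives the second bound.\qed

\section{Conclusion}
\label{sec:conclusion}

We have dealt only with Hilbert benchmark classes.
Proposition 3 of \cite{leading} concerns uniformly convex Banach spaces,
and it is natural to ask whether it has an equally short proof.

A second question is computational.
The function \eqref{eq:objective} is concave when $\Psi$ is convex and $a_{n-1}\le0$,
but need not be concave otherwise, and in high dimension it may be hard to maximize.
Is there a deterministic strategy with the guarantee of Theorem \ref{thm:hilbert}
that, for convex $\Psi$, solves only one convex program per round?

\end{document}
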